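# Rescaled Toeplitz Rank: How Many Fast Fourier Transforms Does Attention Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention computation is the main cost of running a transformer on long inputs. [Alman and Song, 2025] approximate RoPE attention with entries $B=o(\sqrt{\log n})$ by a sum of $n^{o(1)}$ *rescaled Toeplitz matrices*, each of which is applied with the Fast Fourier transform. One such matrix can already have full rank, so rank lower bounds say nothing about how far this method reaches.

We ask how many rescaled Toeplitz matrices an attention matrix needs. When each query retrieves one random key, we show that the number needed for approximation is $\Theta(n^{1/3})$. With $k\le n^{1-\Omega(1)}$ random keys per query, it is $\Theta(n^{1/3}k^{2/3})$. The lower bound tolerates constant error and allows arbitrary complex factors that depend on the whole input. The upper bound rests on a Behrend-type identity: a $p\times p$ array of unrelated rescaled Toeplitz blocks is a limit of sums of only $12p$ rescaled Toeplitz matrices.

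For softmax attention in dimension $\Theta(\log n)$, we obtain a threshold with no complexity assumption: $n^{o(1)}$ terms suffice for all inputs if and only if $B=o(\sqrt{\log n})$. We also show that for every position-free kernel of rank at most $n^{1/3}$, Toeplitz factors save only a constant factor over a low-rank factorization in the worst case.

## 1 Introduction

Large language models are built from attention layers [VSP+17], whose direct evaluation takes time quadratic in the sequence length $n$. Many faster algorithms replace the attention matrix by a short sum of structured matrices. Their running time is then governed by the number of summands.

**Attention Computation.** Let $Q,K,V\in\mathbb R^{n\times d}$, with $\|Q\|_\infty,\|K\|_\infty\le B$ and $d$ even. Rotary position embedding (RoPE) [SAL+24] fixes frequencies $\theta_1,\dots,\theta_{d/2}$. Let $R_t$ be the block diagonal matrix that rotates the $s$-th coordinate plane by $t\theta_s$. Put
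$$A_{i,j}:=\exp(Q_{i,*}R_{j-i}K_{j,*}^\top/d),\qquad P:=\mathrm{diag}(A\mathbf 1_n)^{-1}A .$$
The task is to approximate $PV$. We normalize by $1/d$, as in [AS23]. Setting all frequencies to zero gives ordinary attention.

**Rescaled Toeplitz Matrices.** Alman and Song [AS25] call $M$ *rescaled Toeplitz* if it is a Toeplitz matrix multiplied on both sides by diagonal matrices. Equivalently,
$$M_{i,j}=a(i)\,b(j)\,c(i-j).$$
Such a matrix can be applied to a vector in $O(n\log n)$ time. They show that for $d=O(\log n)$ and $B=o(\sqrt{\log n})$, the matrix $P$ is within $1/\mathrm{poly}(n)$ of a sum of $n^{o(1)}$ such matrices. Their result also covers position matrices more general than rotations.

**Formulation of the Question.** The decomposition in [AS25] comes from expanding a polynomial. A cleverer decomposition might be much shorter, and might exist for larger $B$. The following quantity measures the best possible one.

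**Definition 1.1** (Rescaled Toeplitz rank). For a complex matrix $M$, let $\mathrm{rt}(M)$ be the least number of complex rescaled Toeplitz matrices that sum to $M$. Let $\underline{\mathrm{rt}}(M)$ be the least $r$ such that $M$ is a limit of matrices with $\mathrm{rt}\le r$.

Large entries allow a query to concentrate on a few keys. Softmax heads of dimension $O(k\log n)$ can approximately average over any $k$ keys per query [SHT23]. We therefore begin with these patterns.

**Definition 1.2** (Random retrieval matrix). A *random $k$-retrieval matrix* is a matrix in $\{0,1\}^{n\times n}$ with independent rows, each supported on a uniformly random set of $k$ columns. For $k=1$, all our statements also hold for a uniformly random permutation matrix.

**Our Results.** We determine, up to a constant factor, the number of terms needed to approximate these matrices.

**Theorem 1.3** (main result, upper bound). *Fix $\eta>0$, let $k\le n^{1-\eta}$, and let $M$ be a random $k$-retrieval matrix. With probability $1-O_\eta(1/n)$, every $X$ with $\mathrm{supp}(X)\subseteq\mathrm{supp}(M)$ satisfies*
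$$\underline{\mathrm{rt}}(X)=O_\eta(n^{1/3}k^{2/3})\qquad\text{and}\qquad \mathrm{rt}(X)\le O_\eta(n^{1/3}k^{2/3})\cdot2^{O(\sqrt{\log n})}.$$

**Theorem 1.4** (main result, lower bound). *There is an absolute constant $c>0$ such that the following holds for $k\le cn$. Let $M$ be a random $k$-retrieval matrix. With probability at least $1-2^{-kn/2}$, every $X$ with $\|X-M\|_F\le\frac13\|M\|_F$ has $\mathrm{rt}(X)\ge c\,n^{1/3}k^{2/3}$.*

So a random permutation needs $\Theta(n^{1/3})$ terms, whether the permitted relative error is $1/3$ or arbitrarily small. The lower bound extends to softmax.

**Theorem 1.5** (softmax attention). *There is an absolute constant $c>0$ with the following property. For all $n$, $d$, $B$ and all frequencies, there are $Q,K$ with entries bounded by $B$ such that*
$$\mathrm{rt}(\widetilde P)\ \ge\ c\cdot\min\{e^{d/16},\ e^{B^2/8},\ n^{1/3}\}$$
*whenever every row of $\widetilde P-P$ has $\ell_1$ norm at most $0.1$.*

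For real $\widetilde P$, the hypothesis says that $\|\widetilde PV-PV\|_\infty\le0.1$ for all $V$ with $\|V\|_\infty\le1$. Together with [AS25], this locates the threshold for $d=\Theta(\log n)$ unconditionally: $n^{o(1)}$ terms suffice if and only if $B=o(\sqrt{\log n})$.

The appendix contains two further consequences of the method.

- Every position-free kernel of rank $\rho$ needs $\Omega(\min\{\rho,n^{1/3}\})$ terms on some input (Theorem B.1). Hence polynomials are the only continuous entry-wise functions that preserve bounded rescaled Toeplitz rank.
- A product of $L$ matrices that approximates a random permutation has a factor of rescaled Toeplitz rank $\Omega(n^{1/(3L)})$ (Theorem C.1).

To our knowledge, no lower bound on the rescaled Toeplitz rank of attention matrices was known before.

**Technique Overview: Limitation of Prior Techniques.** Rank arguments fail, since the identity matrix is Toeplitz. Even the Fourier matrix is rescaled Toeplitz [Blu70]. Norm arguments need a bound on the factors, which we do not have. Counting sign patterns [War68] also fails. Sums of $r$ terms have about $4nr$ parameters, while $Q$ and $K$ have only $2nd$, so this count stops near $r=d$.

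**Technique Overview: Counting Monomials and Merging Blocks.** For the lower bound we use the dimension measure of Shoup and Smolensky [SS97]. Consider products of $n$ entries of a sum of $r$ rescaled Toeplitz matrices. Each product has degree $n$ in each of three groups of $O(nr)$ variables. These products therefore span a space of dimension $O(r)^{3n}$. On permutation matrices they span a space of dimension $n!$, which forces $r^3=\Omega(n)$. A trace inequality makes this argument survive constant error.

It is less clear that the exponent $1/3$ can be attained. Cut a random permutation matrix into a $p\times p$ array of blocks, with $p\approx n^{1/3}$. Each block is sparse enough to be a sum of $O(1)$ rescaled Toeplitz matrices, which gives $O(p^2)$ terms in total. To reach $O(p)$, we let the row, the column and the diagonal of a cell each guess its block. We spend $O(p)$ terms to enforce one linear equation among the guesses. Modulo this equation, a sum of squared errors in the guesses splits into a row part, a column part and a diagonal part. Wrong guesses can then be suppressed at no further cost.

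**Roadmap.** Section 2 discusses related work, and Section 3 collects basic facts. Section 4 proves the upper bound, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Related Work

**Polynomial Method for Attention.** The polynomials of [AA22] give fast algorithms for bounded-entry attention [AS23], RoPE attention [AS25] and its gradients [CHL+24]. Running time lower bounds appear in [AS23, AS25, GHS+25], and for coarser approximation in [HAP+26]. They apply to all algorithms, but they rest on fine-grained hypotheses. Huang and Chen [HC26] refer to recent refutations of SETH, and note that the reductions of [AS23, GHS+25] need only the Orthogonal Vectors hypothesis. Our bounds concern one method and need no hypothesis.

**Toeplitz Decompositions.** Ye and Lim [YL16] factor matrices into Toeplitz matrices. Huhtanen and Perämäki [HP15] factor them into circulant and diagonal matrices. Gated convolution models such as Hyena [PMN+23] alternate diagonal and Toeplitz factors, and Arora et al. [AET+24] study their difficulty with retrieval. Our bounds apply to maps that are linear in the values, but they allow both gates and filters to be arbitrary functions of the queries and keys.

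**Dimension Arguments.** Counting products of entries is due to Shoup and Smolensky [SS97], and was developed further in [Raz10, KV21]. The trace bound on rank is standard; see [Alo09]. The linear independence used in Appendix B is known in invariant theory [BR01], and we include a direct proof.

**Quadratic Constructions.** Using a sum of squares to isolate the trivial solutions of a linear equation goes back to Behrend [Beh46]. It also underlies the protocol of [CFL83] and Strassen's degeneration of matrix multiplication [Str87]. Passing from limits to exact decompositions by interpolation is due to Bini [Bin80]. Lemma 4.2 adapts these ideas so that the Toeplitz structure supplies one of two linear equations for free.

## 3 Preliminaries

Section 3.1 fixes notation. Sections 3.2 and 3.3 record elementary facts about rescaled Toeplitz rank and random supports.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_F$ for the Frobenius norm. A *cell* is a matrix position $\alpha=(i,j)$. It has $\mathrm{row}(\alpha)=i$, $\mathrm{col}(\alpha)=j$ and $\mathrm{dg}(\alpha)=i-j$. For a set $F$ of cells, put $X^F:=\prod_{\alpha\in F}X_\alpha$. For vectors $\zeta$ and $v$, put $\zeta^v:=\prod_s\zeta_s^{v_s}$.

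### 3.2 Rescaled Toeplitz Rank

**Fact 3.1.** *Both $\mathrm{rt}$ and $\underline{\mathrm{rt}}$ are subadditive and at most the ordinary rank. Neither increases when rows or columns are scaled, or when we pass to consecutive rows and columns. The real part of a complex rescaled Toeplitz matrix is a sum of four real ones.*

All of this follows from the formula $a(i)b(j)c(i-j)$. By the last statement, our upper bounds for real matrices also hold with real factors, up to a factor of four.

### 3.3 Spread Sets

A random set $E$ of cells is *$q$-spread* if $\Pr[F\subseteq E]\le q^{|F|}$ for every fixed set $F$.

**Fact 3.2.** *The support of a random $k$-retrieval matrix has size $kn$ and is $(ek/n)$-spread.*

*Proof.* A random $k$-subset of $[n]$ contains $s$ given elements with probability at most $(k/n)^s$, and the rows are independent. A random permutation contains $s\le n$ given cells with probability at most $(n-s)!/n!\le(n!)^{-s/n}\le(e/n)^s$. ∎

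## 4 How to Decompose a Retrieval Matrix

In Section 4.1 we merge $p^2$ blocks into $O(p)$ terms. In Section 4.2 we decompose a single sparse block. Section 4.3 combines the two.

### 4.1 Merging blocks

For integer vectors $I,J\in\mathbb Z^h$, define
$$\begin{aligned}
\phi_1(I,J)&:=\|I\|^2-4\langle I,J\rangle+2\|J\|^2,\\
\phi_2(I,J)&:=\|I\|^2-2\langle I,J\rangle+2\|J\|^2,\\
\phi_3(I,J)&:=-2\langle I-J,\ I-2J\rangle .
\end{aligned}$$

**Claim 4.1.** *Suppose $I''-J''=I-J$, and let $\Lambda:=2J'-I'+I''-2J''$. Then*
$$\phi_1(I,J')+\phi_2(I',J)+\phi_3(I'',J'')=2\|J'-J\|^2+\|I'-I\|^2-2\langle I-J,\Lambda\rangle .$$

*Proof.* We have $\phi_3(I'',J'')=-2\langle I-J,\Lambda\rangle+2\langle I-J,\,2J'-I'\rangle$. The last term equals
$$4\langle I,J'\rangle-4\langle J,J'\rangle-2\langle I,I'\rangle+2\langle I',J\rangle.$$
Adding $\phi_1(I,J')+\phi_2(I',J)$ cancels its first and fourth summands and completes the two squares. ∎

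**Lemma 4.2** (Merging lemma). *Cut $M\in\mathbb C^{n\times n}$ into consecutive $\ell\times\ell$ blocks, the last ones possibly smaller, and let $p=\lceil n/\ell\rceil$. If every block is rescaled Toeplitz, then*
$$\underline{\mathrm{rt}}(M)\le12p\qquad\text{and}\qquad\mathrm{rt}(M)\le p\cdot2^{O(\sqrt{\log p})}.$$

*Proof.* Assume $p\ge2$, and number the rows and columns from $0$. Choose integers $u\ge2$ and $h\ge1$ with $u^h\ge p$. Identify each block index with its vector of $h$ digits in base $u$. A cell $(i,j)$ lies in block $(I,J)$, where $I$ and $J$ are the digit vectors of $\lfloor i/\ell\rfloor$ and $\lfloor j/\ell\rfloor$.

*Step 1: removing carries.* Fix the parities of all digits of $I$ and $J$, and zero out the other rows and columns. There are $4^h$ such restrictions, and they sum to $M$. Steps 1 to 3 concern one restriction, and use only blocks with these parities.

We claim that $t=i-j$ determines the vector $I-J$. Write
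$$t=t_0+\ell\sum_{s=0}^{h-1}(I_s-J_s)u^s,\qquad|t_0|\le\ell-1 .$$
Suppose two such expressions have different vectors $I-J$, and let $s$ be the highest coordinate where they differ. By parity, this coordinate changes $t$ by at least $2\ell u^s$. The lower coordinates and $t_0$ change it by at most $2(\ell u^s-1)$. So the two values of $t$ differ, which proves the claim. Write $T(t)$ for the vector determined by $t$.

*Step 2: the summands.* On block $(I,J)$ write $M_{i,j}=a_{I,J}(i)\,b_{I,J}(j)\,c_{I,J}(i-j)$, and extend these functions by zero. For $\zeta\in(\mathbb C\setminus\{0\})^h$ and $z\ne0$, define
$$\begin{aligned}
\hat a(i)&:=\sum_{J'}a_{I,J'}(i)\,\zeta^{2J'}z^{\phi_1(I,J')},\\
\hat b(j)&:=\sum_{I'}b_{I',J}(j)\,\zeta^{-I'}z^{\phi_2(I',J)},\\
\hat c(t)&:=\sum_{I''-J''=T(t)}c_{I'',J''}(t)\,\zeta^{I''-2J''}z^{\phi_3(I'',J'')}.
\end{aligned}$$
These functions are zero on rows, columns and diagonals that do not occur in the restriction. Since $I$ depends only on $i$, and $J$ only on $j$, the matrix $\hat a(i)\hat b(j)\hat c(i-j)$ is rescaled Toeplitz. Let $N(z)$ be its average over all $\zeta$ whose coordinates are $3u$-th roots of unity. Then $\mathrm{rt}(N(z))\le(3u)^h$.

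*Step 3: the surviving terms.* Expand the product at a cell $(i,j)$. Every term has $I''-J''=I-J$ and carries the factor $\zeta^\Lambda$. Each coordinate of $\Lambda$ has absolute value at most $3(u-1)$. Hence averaging keeps exactly the terms with $\Lambda=0$.

By Claim 4.1, the exponent of $z$ in such a term is $2\|J'-J\|^2+\|I'-I\|^2$. It lies in $[0,3hu^2)$, and it vanishes only if $J'=J$ and $I'=I$. In that case $\Lambda=0$ reads $I''-2J''=I-2J$. Together with $I''-J''=I-J$, this gives $(I'',J'')=(I,J)$. So $N(z)_{i,j}$ is a polynomial in $z$ with constant term $M_{i,j}$.

*Step 4: the two bounds.* Sum over the $4^h$ restrictions. We obtain a matrix polynomial $M(z)$ of degree less than $3hu^2$, with $M(0)=M$ and $\mathrm{rt}(M(z))\le(12u)^h$ for $z\ne0$.

For the first bound, take $h=1$ and $u=p$, and let $z\to0$. For the second, average $M(z)$ over the roots of unity of order dividing $3hu^2$. This gives $\mathrm{rt}(M)\le3hu^2(12u)^h$. Now take $h=\lceil\sqrt{\log_2p}\,\rceil$ and $u=\lceil p^{1/h}\rceil\le2p^{1/h}$. ∎

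### 4.2 Decomposing a sparse block

**Definition 4.3.** A *conflict* is a triple of cells $(\alpha,\beta,\gamma)$, not all equal, with $\mathrm{row}(\alpha)-\mathrm{col}(\beta)=\mathrm{dg}(\gamma)$.

**Claim 4.4.** *If $F$ contains no conflict, then every matrix $X$ supported in $F$ is rescaled Toeplitz.*

*Proof.* Let $a(i)$ be the sum of row $i$ of $X$. Let $b(j)$ and $c(t)$ count the cells of $F$ in column $j$ and on diagonal $t$. Then $a(i)b(j)c(i-j)$ is the sum of $X_\alpha$ over all $\alpha,\beta,\gamma\in F$ with $\mathrm{row}(\alpha)=i$, $\mathrm{col}(\beta)=j$ and $\mathrm{dg}(\gamma)=i-j$. Only $\alpha=\beta=\gamma=(i,j)$ can contribute. ∎

**Lemma 4.5.** *Fix an integer $\chi\ge200$. Let $E\subseteq[\ell]^2$ be $q$-spread with $q\le\ell^{-3/2}/40$. With probability $1-O_\chi(\ell^{-\chi/4})$, the set $E$ can be partitioned into $\chi$ conflict-free sets.*

*Proof.* For $Z\subseteq[\ell]^2$, let $\mathrm{cl}(Z)$ be the set of cells $\alpha\in[\ell]^2$ that satisfy at least one of
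$$\mathrm{row}(\alpha)\in\mathrm{col}(Z)+\mathrm{dg}(Z),\quad\mathrm{col}(\alpha)\in\mathrm{row}(Z)-\mathrm{dg}(Z),\quad\mathrm{dg}(\alpha)\in\mathrm{row}(Z)-\mathrm{col}(Z).$$
Then $|\mathrm{cl}(Z)|\le3|Z|^2\ell$. If $\alpha\notin Z$ belongs to a conflict within $Z\cup\{\alpha\}$, then $\alpha\in\mathrm{cl}(Z)$. This is immediate if $\alpha$ occurs once in the triple. If it occurs twice, it shares a row, column or diagonal with a cell of $Z$, which also suffices.

Suppose $E$ has no such partition. Let $U\subseteq E$ be a minimal subset with no such partition, and let $s=|U|>\chi$. For $\alpha\in U$, partition $U\setminus\{\alpha\}$ into $\chi$ conflict-free classes. The cell $\alpha$ can join none of them. So there are $\chi$ disjoint subsets of $U\setminus\{\alpha\}$, each of size one or two, that each form a conflict with $\alpha$.

Put each cell of $U$ into $Z$ independently with probability $1/10$. Each $\alpha\in U$ lies in $\mathrm{cl}(Z)\setminus Z$ with probability at least $0.9(1-0.99^\chi)>3/4$. Hence $U$ splits as $U_1\sqcup U_2$, where
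$$U_2\subseteq\mathrm{cl}(U_1),\qquad|U_2|=s_2:=\lceil3s/4\rceil,\qquad|U_1|=s_1:=s-s_2 .$$

Fix $s$ with $\chi<s\le\sqrt\ell$. The probability that $E$ contains a set of this form is at most
$$\frac{(q\ell^2)^{s_1}}{s_1!}\cdot\frac{(3qs^2\ell)^{s_2}}{s_2!}\le\Big(\frac{6e}{40}\Big)^s\Big(\frac s{\sqrt\ell}\Big)^{s_2-s_1}\le2^{-s}s^{\chi/2}\ell^{-\chi/4},$$
where the first step uses $s_1!\,s_2!\ge(s/2e)^s$, and the second uses $s_2-s_1\ge s/2\ge\chi/2$. These bounds sum to $O_\chi(\ell^{-\chi/4})$.

Finally, with $s=\lceil\sqrt\ell\rceil$ we have $\Pr[|E|>\sqrt\ell]\le(eq\ell^2/s)^s\le2^{-\sqrt\ell}$. ∎

### 4.3 Proof of Theorem 1.3

We may assume $n$ is large. Let $q=ek/n$ and $\ell=\lfloor(40q)^{-2/3}\rfloor$. Then $\ell=\Omega(n^{2\eta/3})$ and $p=\lceil n/\ell\rceil=O(n^{1/3}k^{2/3})$.

Take $\chi=\max\{200,\lceil18/\eta\rceil\}$. By Fact 3.2 and Lemma 4.5, the support of a given block splits into $\chi$ conflict-free sets, except with probability $O_\eta(n^{-3})$. There are at most $n^2$ blocks, so all of them split with probability $1-O_\eta(1/n)$.

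By Claim 4.4, every $X$ supported in $\mathrm{supp}(M)$ is then a sum of $\chi$ matrices whose blocks are all rescaled Toeplitz. Apply Lemma 4.2 to each. ∎

## 5 How to Prove the Lower Bound

In Section 5.1 we bound the dimension spanned by products of entries. In Section 5.2 we use it to count the patterns that can be approximated. Section 5.3 completes the proof.

### 5.1 Products of entries

For a family $\mathcal X$ of matrices and a set $\Omega$ of cells, let $\dim_m(\mathcal X,\Omega)$ be the dimension of the span of the functions
$$\mathcal X\to\mathbb C,\quad X\mapsto X^F\qquad(F\subseteq\Omega,\ |F|=m).$$
We omit $\Omega$ when it contains all cells.

**Lemma 5.1.** *Suppose the entries in $\Omega$ of the matrices in $\mathcal X$ are parametrized by fixed polynomials, each homogeneous of degree one in each of several disjoint groups of variables. If the groups have sizes $N_1,N_2,\dots$, then*
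$$\dim_m(\mathcal X,\Omega)\le\prod_s\big(e(1+N_s/m)\big)^m .$$
*In particular, let $\mathcal X_r$ be the family of matrices of a given shape with $\mathrm{rt}\le r$. If $\Omega$ meets at most $n_1$ rows, $n_2$ columns and $n_3$ diagonals, then*
$$\dim_m(\mathcal X_r,\Omega)\le\Big(e^3\prod_{s=1}^3(1+n_sr/m)\Big)^m .$$

*Proof.* Each $X^F$ is homogeneous of degree $m$ in each group. There are $\binom{N+m-1}m\le(e(1+N/m))^m$ monomials of degree $m$ in $N$ variables. For $\mathcal X_r$, use $X_{i,j}=\sum_{\nu=1}^ra_\nu(i)b_\nu(j)c_\nu(i-j)$. ∎

### 5.2 Counting approximable patterns

**Definition 5.2.** A set $F$ of $m$ cells is *$\kappa$-captured* by $\mathcal X$ if some $X\in\mathcal X$ satisfies $|X_\alpha|\ge1$ for all $\alpha\in F$, and $\|X\|_F^2\le\kappa m$.

**Lemma 5.3.** *A $q$-spread set contains a $\kappa$-captured set of size $m$ with probability at most $(e\kappa q)^m\dim_m(\mathcal X)$.*

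*Proof.* Let $F_1,\dots,F_N$ be the captured sets of size $m$, with witnesses $X_1,\dots,X_N$. Define an $N\times N$ matrix by
$$\Gamma_{s,t}:=(X_s)^{F_t}\big/(X_s)^{F_s}.$$
Its diagonal entries are $1$, and its rank is at most $\dim_m(\mathcal X)$. Each row satisfies
$$\sum_t|\Gamma_{s,t}|^2\le\sum_{|F|=m}|(X_s)^F|^2\le\frac{(\sum_\alpha|(X_s)_\alpha|^2)^m}{m!}\le(e\kappa)^m,$$
where the first step uses $|(X_s)^{F_s}|\ge1$, the second is the multinomial theorem, and the third uses $m!\ge(m/e)^m$.

The absolute value of the trace is at most the sum of the singular values. By Cauchy–Schwarz,
$$N^2=|\mathrm{tr}\,\Gamma|^2\le\mathrm{rank}(\Gamma)\,\|\Gamma\|_F^2\le\dim_m(\mathcal X)\cdot N(e\kappa)^m .$$
So $N\le(e\kappa)^m\dim_m(\mathcal X)$. Each $F_s$ lies in the random set with probability at most $q^m$. ∎

### 5.3 Proof of Theorem 1.4

Let $E=\mathrm{supp}(M)$, $m=\lceil kn/2\rceil$ and $r=\lfloor cn^{1/3}k^{2/3}\rfloor$. Suppose some $X\in\mathcal X_r$ has $\|X-M\|_F^2\le kn/9$.

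At most $4kn/9$ cells of $E$ have $|X_\alpha|<1/2$. So $|2X_\alpha|\ge1$ on at least $m$ cells of $E$. Also $\|2X\|_F^2\le\frac{64}9kn\le15m$. Hence $E$ contains a set of size $m$ that is $15$-captured by $\mathcal X_r$.

Apply Lemma 5.1 with $n_1,n_2,n_3\le2n$. By Fact 3.2 and Lemma 5.3, this event has probability at most
$$\Big(15e^5\cdot\frac kn\cdot\Big(1+\frac{4r}k\Big)^3\Big)^m\le\big(15e^5(c^{1/3}+4c)^3\big)^m .$$
For a small enough absolute constant $c$, this is at most $2^{-m}$. ∎

## 6 Conclusion

A typical retrieval head needs $\Theta(n^{1/3})$ rescaled Toeplitz terms. This is far below its rank, but far above the $n^{o(1)}$ terms available for bounded entries. In dimension $\Theta(\log n)$, no better decomposition can extend the method of [AS25] in almost linear time beyond $B=o(\sqrt{\log n})$.

Two questions remain open. For the worst permutation, we know only that $\underline{\mathrm{rt}}$ lies between $\Omega(n^{1/3})$ and $2\sqrt n$ (Proposition C.3). We also do not know whether dense softmax matrices in dimension $O(\log n)$ need polynomially more than $n^{1/3}$ terms.

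# Appendix

**Roadmap.** Appendix A proves the softmax lower bound. Appendix B treats general kernels. Appendix C treats products and worst-case permutations. Appendix D states the limitations.

## A How to Handle Softmax

**Theorem A.1** (Restatement of Theorem 1.5). *For all $n,d,B$ and all frequencies, there are $Q,K$ with entries bounded by $B$ for which the following holds. If every row of $\widetilde P-P$ has $\ell_1$ norm at most $0.1$, then $\mathrm{rt}(\widetilde P)\ge c\min\{e^{d/16},e^{B^2/8},n^{1/3}\}$.*

*Proof.* Let $\rho=\lfloor\min\{e^{d/8},e^{B^2/4},n\}/200\rfloor$. If $\rho=0$, the claim follows from $\widetilde P\ne0$ once $c\le200^{-1/2}$. So assume $\rho\ge1$.

*The instance.* By Hoeffding's inequality, at most an $e^{-d/8}$ fraction of $\{\pm1\}^d$ has inner product above $d/2$ with a given sign vector. We can therefore greedily choose row vectors $v_1,\dots,v_\rho\in\{\pm1\}^d$ with pairwise inner products at most $d/2$.

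Let $g=\lfloor n/\rho\rfloor$. Divide the first $g\rho$ key positions into $g$ consecutive windows of length $\rho$. Give the positions $j$ in each window the labels $y_j=1,\dots,\rho$ in order. Give the queries independent uniform labels $x_i\in[\rho]$. Set
$$Q_{i,*}:=\tfrac B{\sqrt2}\,v_{x_i}R_i,\qquad K_{j,*}:=\tfrac B{\sqrt2}\,v_{y_j}R_j,$$
and let the remaining keys be zero. In each coordinate plane these vectors have length at most $B$, so all entries are bounded by $B$.

Since $R_iR_{j-i}R_j^\top$ is the identity, the exponent in $A_{i,j}$ is $B^2/2$ when the labels match. It is at most $B^2/4$ otherwise. So each row of $P$ puts mass at most
$$ne^{-B^2/4}/g\le2\rho e^{-B^2/4}\le0.01$$
on non-matching keys. Let $P^0$ equal $1/g$ on matching pairs and $0$ elsewhere. Every row of $P-P^0$ has $\ell_1$ norm at most $0.02$.

*Finding a captured set.* Suppose an approximation $\widetilde P$ has $\mathrm{rt}(\widetilde P)\le r$, where $r\ge1$. Every row of $\widetilde P-P^0$ has $\ell_1$ norm at most $1/8$.

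Let $E=\{(i,x_i):i\in[n]\}\subseteq[n]\times[\rho]$. Each window of $gP^0$ is the indicator matrix of $E$. By averaging, some window of $g\widetilde P$ is within entry-wise $\ell_1$ distance $n/8$ of this matrix. In that window, at least $m=\lceil n/2\rceil$ rows have $\ell_1$ error at most $1/4$.

Keep $m$ such rows, multiply them by $4/3$, and zero out the rest. By Fact 3.1, we obtain an $n\times\rho$ matrix $X$ with $\mathrm{rt}(X)\le r$. Each kept row has $|X_{i,x_i}|\ge1$ and Euclidean norm at most $5/3$. So $E$ contains a $3$-captured set of size $m$.

*The probability.* The set $E$ is $(1/\rho)$-spread. Apply Lemma 5.1 with $(n_1,n_2,n_3)=(n,\rho,2n)$, and then Lemma 5.3. The probability that such a $\widetilde P$ exists is at most
$$\Big(\frac{3e^4}\rho(1+2r)\Big(1+\frac{2\rho r}n\Big)(1+4r)\Big)^m\le\Big(45e^4\Big(\frac{r^2}\rho+\frac{2r^3}n\Big)\Big)^m .$$
This is below $1$ when $r$ is at most a small constant times $\min\{\sqrt\rho,n^{1/3}\}$. Finally, $\sqrt\rho\ge\min\{e^{d/16},e^{B^2/8},\sqrt n\}/20$. ∎

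## B How to Handle General Kernels

A *position-free kernel* is any function $G(x,y)$ of a query token $x$ and a key token $y$. If $G$ has rank $\rho$, then $\rho$ terms suffice on every input. Up to $\rho=n^{1/3}$, Toeplitz factors save only a constant factor.

**Theorem B.1.** *If $G$ has rank at least $\rho\ge1$, then there are tokens $x_1,\dots,x_n$ and $y_1,\dots,y_n$ with*
$$\mathrm{rt}\big([G(x_i,y_j)]_{i,j}\big)=\Omega(\min\{\rho,n^{1/3}\}).$$
*The implied constant is absolute.*

*Proof.* We may assume that $4\le\rho\le n^{1/3}$ and, by restricting the tokens, that $G$ is an invertible $\rho\times\rho$ matrix. Let $w=\lfloor\rho^2/9\rfloor\ge\rho^2/18$ and $m=w\lfloor n/w\rfloor\ge n/2$. We use only the first $m$ positions, divided into consecutive intervals of length $w$.

Let $\Pi$ be the set of permutations of $[m]$ that preserve each interval and have no decreasing subsequence of length $\rho$. A random permutation of $[w]$ has such a subsequence with probability at most $\binom w\rho/\rho!\le(e^2/9)^\rho\le1/2$. Hence
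$$|\Pi|\ge(w!/2)^{m/w}\ge(w/2e)^m.$$

For $\sigma\in\Pi$ and $x,y\in[\rho]^m$, put $\Phi_\sigma(x,y)=\prod_i\mathbf 1[x_i=y_{\sigma(i)}]$. We show that these functions are linearly independent. Given $\pi\in\Pi$, let $x_i$ be the length of the longest decreasing subsequence of $\pi$ ending at $i$, and set $y_{\pi(i)}=x_i$. Then $\Phi_\pi(x,y)=1$, and $\pi$ is increasing on each level set of $x$. If $\Phi_\sigma(x,y)=1$ for some $\sigma\ne\pi$, the rearrangement inequality on these level sets gives $\sum_ii\sigma(i)<\sum_ii\pi(i)$. So the evaluation matrix is triangular with unit diagonal.

The functions
$$\prod_iG(x_i,y_{\sigma(i)})=\sum_{x'}G^{\otimes m}(x,x')\,\Phi_\sigma(x',y)$$
are also linearly independent, because $G^{\otimes m}$ is invertible.

Suppose all the matrices $[G(x_i,y_j)]$ lie in $\mathcal X_r$, where $1\le r\le\rho$. The functions above are products of $m$ entries from a set of cells that meets $m$ rows, $m$ columns and at most $2w$ diagonals. Since $2wr/m\le1$, Lemma 5.1 gives $w/(2e)\le2e^3(1+r)^2$. Thus $r=\Omega(\rho)$. ∎

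Alman and Song show that a fixed polynomial, applied entry-wise, preserves bounded rescaled Toeplitz rank. We obtain a converse.

**Corollary B.2.** *If $f:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then for every $n$ there is a matrix $M\in\mathbb R^{n\times n}$ of rank at most two with $\mathrm{rt}([f(M_{i,j})])=\Omega(n^{1/3})$.*

*Proof.* By [LLPS93], the functions $y\mapsto f(\lambda y+\mu)$ span a dense subspace of $C[0,1]$. So the kernel $G((\lambda,\mu),y)=f(\lambda y+\mu)$ has infinite rank. Apply Theorem B.1. ∎

## C Products and Worst-Case Permutations

**Theorem C.1.** *There is an absolute constant $c>0$ such that the following holds for all $L\ge1$. Let $M$ be a random permutation matrix. With probability at least $1-2^{-n/2}$, all $n\times n$ matrices with $\|X_1\cdots X_L-M\|_F\le\frac13\|M\|_F$ satisfy $\max_s\mathrm{rt}(X_s)\ge c\,n^{1/(3L)}$.*

*Proof.* Let $r=\lfloor cn^{1/(3L)}\rfloor$ and $m=\lceil n/2\rceil$. We may assume $r\ge1$. Let $\mathcal X$ be the family of products of $L$ matrices from $\mathcal X_r$. It is closed under scalar multiplication. Its entries are linear in each of $3L$ groups of at most $2nr$ variables, so $\dim_m(\mathcal X)\le(5er)^{3Lm}$.

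As in Section 5.3, an approximation yields a $15$-captured subset of $\mathrm{supp}(M)$ of size $m$. By Lemma 5.3, this has probability at most $(15e^2(5er)^{3L}/n)^m$. For small $c$, this is at most $2^{-m}$. ∎

**Remark C.2.** The exponent has the right order. For $n=w^h$, every permutation is a product of $2h-1$ permutations that each change one base-$w$ digit [Ben65]. Each factor occupies fewer than $2w$ diagonals, so it has $\mathrm{rt}<2w$.

**Proposition C.3.** *Every $n\times n$ permutation matrix has $\underline{\mathrm{rt}}\le2\sqrt n$.*

*Proof.* By the Erdős–Szekeres theorem, any $N$ remaining points contain a monotone subsequence of length at least $\sqrt N$. Removing it lowers $\sqrt N$ by at least $1/2$. So the permutation splits into at most $2\sqrt n$ monotone pieces.

Extend one piece to a strictly monotone continuous bijection $g:\mathbb R\to\mathbb R$. The integral $\int_i^{g^{-1}(j)}(j-g(s))\,ds$ vanishes when $j=g(i)$, and otherwise has one fixed sign. Its absolute value $\psi(i,j)$ is therefore $\pm ij$ plus a function of $i$ plus a function of $j$.

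Since $2ij=i^2+j^2-(i-j)^2$, the matrix $z^{\psi(i,j)}$ is rescaled Toeplitz for $z>0$. Restricted to the rows of the piece, it tends to the piece as $z\to0$. ∎

## D Limitations

Our lower bounds restrict decompositions of the attention matrix that are independent of $V$. They are not running time lower bounds for arbitrary algorithms, and the hard instances are random rather than explicit.

The upper bound shows that Theorem 1.4 is sharp. It is not a faster algorithm, since a sparse matrix can be applied directly. Its constant-factor version uses factors that grow as the error shrinks. The exact version multiplies only by roots of unity, but loses a factor of $2^{O(\sqrt{\log n})}$.

## References

- [AA22] A. Aggarwal, J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC 2022.
- [AET+24] S. Arora, S. Eyuboglu, A. Timalsina, et al. Zoology: Measuring and improving recall in efficient language models. ICLR 2024.
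- [Alo09] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- [AS23] J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS 2023.
- [AS25] J. Alman, Z. Song. Fast RoPE attention: Combining the polynomial method and fast Fourier transform. arXiv, May 2025.
- [Beh46] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- [Ben65] V. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
- [Bin80] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 1980.
- [Blu70] L. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.*, 1970.
- [BR01] J. Baik, E. Rains. Algebraic aspects of increasing subsequences. *Duke Math. J.*, 2001.
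- [CFL83] A. Chandra, M. Furst, R. Lipton. Multi-party protocols. STOC 1983.
- [CHL+24] Y. Cao, J. Huo, Y. Liang, Z. Shi, Z. Song. RoPE attention can be trained in almost linear time. arXiv:2412.17316.
- [GHS+25] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
- [HAP+26] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261.
- [HC26] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055.
- [HP15] M. Huhtanen, A. Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *J. Fourier Anal. Appl.*, 2015.
- [KV21] M. Kumar, B. L. Volk. Lower bounds for matrix factorization. *Comput. Complexity*, 2021.
- [LLPS93] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
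- [PMN+23] M. Poli, S. Massaroli, E. Nguyen, et al. Hyena hierarchy: Towards larger convolutional language models. ICML 2023.
- [Raz10] R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory Comput.*, 2010.
- [SAL+24] J. Su, M. Ahmed, Y. Lu, et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 2024.
- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS 2023.
- [SS97] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity*, 1997.
- [Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 1987.
- [VSP+17] A. Vaswani, N. Shazeer, N. Parmar, et al. Attention is all you need. NeurIPS 2017.
- [War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
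- [YL16] K. Ye, L.-H. Lim. Every matrix is a product of Toeplitz matrices. *Found. Comput. Math.*, 2016.
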